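\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[square]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reff}{r_{\mathrm{eff}}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Noise Floor of Zero-Order Optimization:\\ A Tight Trade-off between Accuracy, Queries and Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
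Zero-order (ZO) methods replace backpropagation by differences of loss values, and these values are inexact. An error of size $\Delta$ limits how small the gradient of an $L$-smooth non-convex function of $d$ variables can be made. Finite differences reach $\sqrt{dL\Delta}$, and the same scale appears in the guarantees for \texttt{JAGUAR SignSGD} and \texttt{JAGUAR Muon}. We determine the true limit up to absolute constants. For every budget of $N$ oracle calls above a fixed polynomial, it is
\[
\frac{\sqrt{dL\Delta}}{\big(b\,\min\{b,\log N\}\big)^{1/4}} .
\]
Here $b=d$ for unrestricted algorithms, $b=s$ for $s$-sparse perturbations, $b=rm$ for rank-$r$ perturbations of an $m\times n$ matrix with $n\le m$, and $b=\min\{d,\log N\}$ for deterministic algorithms. With $R$ random bits, $b=\min\{d,R+\log N\}$, provided that logarithmically many bits are available per descent step. The lower bounds come from one theorem on the mean width of the set that an algorithm probes. We also give a block version of JAGUAR, with two calls per iteration and one momentum buffer, that lowers the floors of ZO SignSGD and Muon by a factor $d^{1/4}$. Finally, when the Hessian has nuclear norm at most $L$, dense Gaussian perturbations have a dimension-free floor, while JAGUAR and all deterministic polynomial-query methods remain at $\sqrt{dL\Delta}$ up to logarithms.
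\end{abstract}

\section{Introduction}

Fine-tuning a Large Language Model (LLM) amounts to solving the stochastic problem
\begin{equation}\label{eq:problem}
f^*:=\inf_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)]\big\}.
\end{equation}
First-order optimizers such as SignSGD \citep{signsgd} and Muon \citep{muon} rely on backpropagation, which takes much more memory than inference. Zero-Order (ZO) methods such as MeZO \citep{mezo} use forward passes only. Their basic measurement is
\begin{equation}\label{eq:diff}
D(x,e,\xi):=\frac{\hat f(x+\tau e,\xi)-\hat f(x-\tau e,\xi)}{2\tau},
\end{equation}
where $\hat f$ is the computed loss, $\tau>0$, and $e$ is a perturbation. To save more memory and time, recent methods regenerate $e$ from a short seed \citep{mezo}, make it sparse \citep{sparsemezo}, give it low rank \citep{lozo}, or reduce it to one coordinate \citep{petrov}.

\citet{petrov} stress that $\hat f$ carries a numerical error $\Delta$, which may be systematic and then survives averaging. Their guarantees for \texttt{JAGUAR SignSGD} and \texttt{JAGUAR Muon} stop at gradient norm $d\sqrt{L\Delta}$ in $\ell_1$ and $m^{1/2}n\sqrt{L\Delta}$ in the nuclear norm. We call such a limit a \emph{noise floor}. With billions of parameters and half-precision arithmetic, these floors are severe. How much of the floor is forced by the oracle, and how much is the price of an economical perturbation? We answer this question for each of the designs above.

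\section{Related Work and Our Contributions}

\textbf{Gradient estimators under bounded errors.}
\citet{berahas} show that forward differences give descent directions down to gradient norm $\sqrt{dL\Delta}$. Their corresponding bound for Gaussian and spherical smoothing is $d\sqrt{L\Delta}$. They leave open whether randomization has an advantage in some noisy setting, and \citet{scheinberg} asks for a setting in which an advantage can be clearly shown. Our results give an exponential separation in the bounded-error model of \citet{berahas}, against all deterministic algorithms. Other costs of determinism are studied by \citet{jordan} for non-smooth problems and by \citet{peng} under a bound on the curvature trace.

\textbf{Admissible noise in convex optimization.}
\citet{singer} and \citet{risteski} prove lower bounds by hiding a random direction inside the oracle error. We use their principle of comparing the real run with a reference run. \citet{dorn} give a recent two-point version. The work closest to ours is \citet{pasechnyuk}. It determines the admissible error for several convex classes on a ball, in stated parameter ranges, up to a factor $\sqrt{\log N}$. At constant condition number, its Theorem III.4 and Proposition IV.3 correspond to a floor between $(d/\log N)^{1/4}\sqrt{L\Delta}$ and $d^{1/4}\sqrt{L\Delta}$. Thus the exponent $1/4$, and in essence the Euclidean lower bound for unrestricted algorithms, are already there. These lower bounds treat all algorithms alike and do not detect the effect of the perturbation or of the seed length.

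\textbf{Momentum and smoothing.}
JAGUAR \citep{veprikov} refreshes one entry of a stored gradient per step, and \citet{petrov} add momentum to it. Our block version uses the projection update of SEGA \citep{sega} with the sign perturbations of \citet{spall}. Its descent inequality follows \citet{cutkosky}. Concentration and Poincar\'e inequalities were applied to two-point estimators by \citet{shamir} and \citet{akhavan}. For Gaussian smoothing see \citet{nesterov}.

\textbf{Tools from other areas.}
The lower bound uses the Lipschitz extension of \citet{mcshane} and the regularization of \citet{lasry}. The upper bound uses a theorem of \citet{kashin} and the convex concentration inequality of \citet{talagrand}. It reuses a seed through the shift-and-round idea of \citet{saks}; see also \citet{hoza}.

\begin{table}[h]
\centering\small
\caption{Noise floors up to absolute constants (Theorem \ref{thm:main}). The factor $\kappa$ is $1$, $\sqrt d$ or $\sqrt n$ when the gradient is measured in $\ell_2$, $\ell_1$ or the nuclear norm. The last column is simplified by assuming $\log N\le d$ and, in the relevant rows, $\log N\le rm$ and $\log N\le R\le d$.}
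\label{tab:floors}
\begin{tabular}{lll}
\toprule
Class of algorithms & Parameter $b$ & Floor divided by $\kappa\sqrt{L\Delta}$\\
\midrule
Unrestricted & $d$ & $(d/\log N)^{1/4}$\\
Rank-$r$ perturbations, $r\le n$ & $rm$ & $d^{1/2}/(rm\log N)^{1/4}$\\
$s$-sparse perturbations, $s\le d$ & $s$ & $d^{1/2}/(s\min\{s,\log N\})^{1/4}$\\
One coordinate ($s=1$, JAGUAR) & $1$ & $d^{1/2}$\\
Deterministic & $\min\{d,\log N\}$ & $(d/\log N)^{1/2}$\\
$R$ random bits & $\min\{d,R+\log N\}$ & $d^{1/2}/(R\log N)^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We bound the floor of any algorithm from below in terms of one geometric parameter, its probe width (Theorem \ref{thm:lower}).
\item We match this bound in every row of Table \ref{tab:floors}, with no logarithmic gap, from polynomial to exponential budgets (Theorem \ref{thm:main}). This is our main result. We know of no earlier trade-off between the floor and the sparsity, rank or randomness of the perturbations.
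\item We lower the floors of \citet{petrov} to $d^{3/4}\sqrt{L\Delta}$ for SignSGD and $m^{1/4}n^{3/4}\sqrt{L\Delta}$ for Muon, at the cost of one extra bit per parameter (Theorem \ref{thm:jaguar}).
\item We show that ZO-SGD reaches $d^{1/4}\sqrt{L\Delta}$ under smoothness in any norm, and that an effective dimension can replace $d$ (Theorem \ref{thm:trace}). JAGUAR and deterministic methods admit no such replacement (Theorem \ref{thm:flat}).
\end{itemize}
All results are worst-case statements, and we report no experiments. The rounding errors of a particular network may be milder than the errors we construct.

\section{Main results}

\subsection{Preliminaries}

\textbf{Notations.} We identify $\R^{m\times n}$, $n\le m$, with $\R^d$, $d=mn$, so $\norm{\cdot}_2$ is also the Frobenius norm. Except in Theorem \ref{thm:trace}, we work in one of three geometries:
\begin{center}
\begin{tabular}{lcccc}
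\toprule
& $\norm{\cdot}$ & dual norm $\norm{\cdot}_*$ & $\kappa$ & $\dir(g)$\\
\midrule
Normalized SGD & $\ell_2$ & $\ell_2$ & $1$ & $g/\norm g_2$\\
SignSGD & $\ell_\infty$ & $\ell_1$ & $\sqrt d$ & $\operatorname{sign}(g)$\\
Muon & spectral & nuclear ($\mathcal S_1$) & $\sqrt n$ & polar factor of $g$\\
\bottomrule
\end{tabular}
\end{center}
We set $\dir(0)=0$. In each case $\norm g_*\le\kappa\norm g_2$, $\norm u_2\le\kappa\norm u$, $\norm{\dir(g)}\le1$ and $\ip g{\dir(g)}=\norm g_*$. The starting point is $x^0$, and $\delta_0:=f(x^0)-f^*<\infty$. We write $\log$ for $\log_2$. The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants, which we do not optimize.

We adopt the three assumptions of \citet{petrov}.

\begin{assumption}[Smoothness]\label{as:L}
Each $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz in $\norm\cdot_2$, and $\E[L(\xi)^2]\le L^2$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:sigma}
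For all $x$, $\E\norm{\nabla f(x,\xi)-\nabla f(x)}_2^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded oracle noise]\label{as:delta}
For all $x$, $\E|\hat f(x,\xi)-f(x,\xi)|^2\le\Delta^2$, where $\Delta>0$.
\end{assumption}

In one call, an algorithm chooses a point $x$, asks for a fresh or an earlier sample $\xi$, and sees $\hat f(x,\xi)$. Its memory and computation are unrestricted. It \emph{uses $R$ random bits} if its internal randomness takes at most $2^R$ values, and it is \emph{deterministic} if $R=0$. The samples are drawn by the oracle and are not counted in $R$.

For a nonempty set $Q\subset\R^d$, define the seminorm
\[
\norm v_Q:=\sup_{x\ne y\in Q}\frac{\ip v{x-y}}{\norm{x-y}_2}\qquad(\text{zero if }|Q|=1).
\]

\begin{definition}[Probe width]
The \emph{blind run} of an algorithm is its run when every call returns $0$. A \emph{probe set} is a set $Q$ that almost surely contains all queries and the output of the blind run. The algorithm has \emph{probe width} at most $b$ if it has a probe set with $(\E\norm v_Q)^2\le b$, where $v$ is uniform on $[-1,1]^d$.
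\end{definition}

An algorithm \emph{uses $s$-sparse} (or \emph{rank-$r$}) \emph{perturbations} if $x^0+\{e:\ e$ has at most $s$ nonzero entries$\}$ (or $x^0+\{e:\operatorname{rank}e\le r\}$) is a probe set. This covers every method that evaluates \eqref{eq:diff} along such directions and stays in place while all its differences are zero. Both algorithms of \citet{petrov} are of this kind, with the probe set $\{x^0\}\cup\{x^0\pm\tau e_i\}_{i=1}^d$. By Lemma \ref{lem:random}, each class in Table \ref{tab:floors} has probe width $\mathcal O(b)$.

\subsection{A Lower Bound from the Probe Width}

We need a smooth function that is steep on all of $Q$ and yet has small values there.

\begin{lemma}\label{lem:ext}
Let $Q\subset\R^d$ be nonempty, $\eta>0$, and $G:=\{v:\norm v_Q\le\eta\}$. There are functions $F_v:\R^d\to\R$, $v\in G$, with $1$-Lipschitz gradients, such that $F_{-v}=-F_v$ and $\norm{\nabla F_v-v}_2\le2\eta$ everywhere. Moreover, for all $x\in Q$ and $v,v'\in G$,
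\[
|F_v(x)|\le4\eta^2,\qquad |F_v(x)-F_{v'}(x)|\le48\eta\norm{v-v'}_2 .
\]
\end{lemma}

\textbf{Discussion.} A random $v$ has length about $\sqrt d$, but its slope between points of $Q$ is only $\eta\approx\sqrt b$. The function $F_v$ keeps the gradient $v$ and cancels the values on $Q$ up to $\mathcal O(b)$. This uniform bound alone is not tight. Since $F_v(x)$ is also odd and Lipschitz \emph{in $v$}, it concentrates at scale $\sqrt b$. The values seen in $N$ calls are therefore $\mathcal O(\sqrt{b\min\{b,\log N\}})$, however large $Q$ is. This leads to the quantity
\begin{equation}\label{eq:floor}
\eps_\star(b,N):=\frac{\kappa\sqrt{dL\Delta}}{\big(b\min\{b,\log N\}\big)^{1/4}} .
\end{equation}

\begin{theorem}\label{thm:lower}
Let an algorithm make at most $N\ge2$ calls and have probe width at most $b\in[1,d]$. For every $0<\eps\le c\,\eps_\star(b,N)$ there is an instance without sampling noise, in which $f$ is $L$-smooth, $|\hat f-f|\le\Delta$ and $L\delta_0\le C\eps^2/\kappa^2$, such that the output $\hat x$ satisfies
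\[
\Prob\big(\norm{\nabla f(\hat x)}_*>\eps\big)\ge3/4 .
\]
\end{theorem}

\begin{remark}\label{rem:convex}
Non-convexity is not essential. Define the blind run by the answers $\frac L4\norm{x-x^0}_2^2$ instead of $0$; the differences \eqref{eq:diff} at $x^0$ still vanish. Then Theorem \ref{thm:lower} holds with a strongly convex $f$ of condition number at most $3$, and with probability $0.3$ in place of $3/4$.
\end{remark}

\subsection{A Matching Upper Bound}

For integers $1\le k\le b$ and a sign vector $\zeta\in\{\pm1\}^b$, Lemma \ref{lem:dirs} provides a family $U(\zeta)$ of at most $2^{k+1}(b+1)^4$ unit vectors in $\R^b$ such that
\begin{equation}\label{eq:norming}
\max_{u\in U(\zeta)}|\ip hu|\ge c\sqrt{k/b}\,\norm h_2\qquad\text{for all }h\in\R^b .
\end{equation}
When $\zeta$ is uniform, each member of the family is uniform on the vertices of a fixed cube. Algorithm \ref{alg:cheb} fits a linear model to the differences along these directions.

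\begin{algorithm}[h]
\caption{Chebyshev Gradient Estimator $\hat g(x;\zeta)$}\label{alg:cheb}
\begin{algorithmic}[1]
\State \textbf{Parameters:} integers $k\le b\le d$, and $\lceil d/b\rceil$ blocks of $b$ coordinates covering $\{1,\dots,d\}$.
\State Set $\tau=\sqrt{\Delta/L}\,(b/k)^{1/4}$ and $J=\lceil|U(\zeta)|(1+\sigma\tau/\Delta)^2\rceil$.
\For{each block $B$}
\State For each $u\in U(\zeta)$, placed on $B$, let $\bar D(u)$ be the mean of $D(x,u,\xi)$ over $J$ fresh samples.
\State Let $\hat g_B$ be the minimizer of $g\mapsto\max_u|\bar D(u)-\ip gu|$ of least Euclidean norm.
\EndFor
\State \textbf{Return:} $\hat g$, taking each coordinate from the first block that contains it.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cheb}
Let Assumptions \ref{as:L}--\ref{as:delta} hold, let $\min\{b,\log(2b)\}\le k\le b$, and let $\zeta$ be uniform. For every fixed $x$,
\[
\E\norm{\hat g(x;\zeta)-\nabla f(x)}_2^2\le C_2^2\,\frac{dL\Delta}{\sqrt{bk}} .
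\]
If $k=b$, the same bound holds for every fixed $\zeta$.
\end{lemma}

Fix $K\ge1$. We say that an algorithm \emph{attains} $\eps$ if it returns a point with $\norm{\nabla f}_*\le\eps$, with probability at least $3/4$, on every instance that satisfies Assumptions \ref{as:L}--\ref{as:delta} and
\[
\max\{L\delta_0,\sigma^2\}\le K\eps^2/\kappa^2 .
\]
Thus $K$ measures the number of steps and the batch size that a first-order method would use. The algorithm knows $L,\Delta,K,\eps$ and $N$.

\begin{theorem}\label{thm:main}
Let $K\ge C$ and $N\ge(2dK)^C$. Take any class in Table \ref{tab:floors}, with its parameter $b$.
\begin{enumerate}
\item[(i)] If $\eps\ge C\eps_\star(b,N)$, some algorithm in the class attains $\eps$ with $N$ calls. For the last row we assume here that $R+\log N\ge CK\log(2dK)$.
\item[(ii)] If $\eps\le c\,\eps_\star(b,N)$, no algorithm in the class attains $\eps$ with $N$ calls.
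\end{enumerate}
\end{theorem}

\textbf{Discussion.} For $b=1$, formula \eqref{eq:floor} gives $d\sqrt{L\Delta}$ in $\ell_1$ and $m^{1/2}n\sqrt{L\Delta}$ in $\mathcal S_1$. The floors of \citet{petrov} are therefore sharp for their algorithms, whatever the tuning and the number of iterations. The oracle alone forces only $\kappa\sqrt{L\Delta}$. Of the remaining factor $\sqrt d$, about $d^{1/4}$ is the price of a polynomial budget, and about $d^{1/4}$ is the price of perturbing one coordinate. Rank-one perturbations of a square matrix lie in between, with the factor $d^{3/8}/(\log N)^{1/4}$.

To attain $\mathcal O(\kappa d^{1/4}\sqrt{L\Delta})$, a deterministic algorithm needs $2^{\Omega(\sqrt d)}$ calls, and an algorithm with $\operatorname{poly}(d)$ calls needs $\Omega(d/\log d)$ random bits. In particular, a run generated from one seed of $\mathcal O(\log N)$ bits has no better worst-case floor than the best deterministic method. The extra condition in (i) allows logarithmically many fresh bits per descent step. For bounded $K$ it holds at every sufficiently large polynomial budget. We do not know the exact floor for $R$ bits when it fails.

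\subsection{Zero-Order SignSGD and Muon with Block JAGUAR Momentum}

Algorithm \ref{alg:cheb} is expensive. Up to the factor $\min\{b,\log N\}^{1/4}$, its floor can be reached with two calls per iteration. In this subsection $b$ divides $d$.

\begin{algorithm}[h]
\caption{Block JAGUAR}\label{alg:jaguar}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\gamma,\tau>0$, $\beta\in[0,1)$, $T$, and a partition into blocks of size $b$.
\State \textbf{Initialization:} $x^0\in\R^d$ and $m^{-1}=0$.
\For{$t=0,\dots,T-1$}
\State Sample $\xi^t$ and a uniform block. Let $z^t$ have independent random signs on it and zeros elsewhere.
\State Set $m^t=m^{t-1}+\frac{1-\beta}b\big(D(x^t,z^t,\xi^t)-\ip{m^{t-1}}{z^t}\big)z^t$.
\State Set $x^{t+1}=x^t-\gamma\dir(m^t)$.
\EndFor
\State \textbf{Return:} $\hat x$ uniform on $\{x^0,\dots,x^{T-1}\}$.
\end{algorithmic}
\end{algorithm}

For $b=1$ this is \texttt{JAGUAR SignSGD}, or \texttt{JAGUAR Muon} with exact orthogonalization. In general, its state consists of $x^t$, $m^t$, a few scalars and $b$ sign bits.

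\begin{lemma}\label{lem:track}
Let $\alpha:=1-\beta$. Under Assumptions \ref{as:L}--\ref{as:delta},
\begin{align*}
\E\norm{m^t-\nabla f(x^t)}_2^2\le{}&\Big(1-\frac\alpha{2d}\Big)^t\norm{\nabla f(x^0)}_2^2+\frac{4d^2\kappa^2L^2\gamma^2}{\alpha^2}\\
&+4\alpha\sigma^2+\frac{4d}b\Big(2L\tau\sqrt b+\frac\Delta\tau\Big)^2 .
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:jaguar}
Under Assumptions \ref{as:L}--\ref{as:delta}, Algorithm \ref{alg:jaguar} with $\tau=\sqrt{\Delta/L}\,b^{-1/4}$ satisfies
\[
\E\norm{\nabla f(\hat x)}_*\le\frac{\delta_0}{\gamma T}+\frac{8\kappa d\norm{\nabla f(x^0)}_2}{\alpha T}+\frac{5d\kappa^2L\gamma}\alpha+4\kappa\sqrt\alpha\,\sigma+\frac{12\kappa\sqrt{dL\Delta}}{b^{1/4}} .
\]
\end{theorem}

\begin{corollary}\label{cor:jaguar}
Let $\eps\ge24\kappa\sqrt{dL\Delta}\,b^{-1/4}$, $\alpha=\min\{1,\eps^2/(32\kappa\sigma)^2\}$ and $\gamma=\alpha\eps/(40d\kappa^2L)$. Then $\E\norm{\nabla f(\hat x)}_*\le\eps$ with
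\[
T=\mathcal O\Big[d\Big(1+\frac{\kappa^2L\delta_0}{\eps^2}\Big)\Big(1+\frac{\kappa^2\sigma^2}{\eps^2}\Big)\Big].
\]
\end{corollary}

\textbf{Discussion.} The bound on $T$ does not depend on $b$, so the lower floor costs no extra calls. With $b=d$, the floors are $d^{3/4}\sqrt{L\Delta}$ for SignSGD and $m^{1/4}n^{3/4}\sqrt{L\Delta}$ for Muon. By Theorem \ref{thm:lower}, no algorithm improves them by more than $\mathcal O((\log N)^{1/4})$. For SignSGD, the stochastic term of $T$ has the factor $d^3$, compared with $d^4$ in \citet{petrov}.

\subsection{Low Curvature and Arbitrary Norms}

The success of ZO fine-tuning is often explained by a Hessian of small effective rank \citep{mezo}. For dense perturbations, this property also controls the floor.

\begin{theorem}\label{thm:trace}
Let $\norm\cdot$ be any norm with $\norm x_2\le\norm x\le\sqrt d\norm x_2$. Suppose that $\norm{\nabla f(x)-\nabla f(y)}_*\le L\norm{x-y}$, and that $|\tr\nabla^2f|\le\reff L$ almost everywhere, with $\reff\ge1$. Let the samples be continuously differentiable and satisfy Assumptions \ref{as:sigma} and \ref{as:delta}. For every
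\[
\eps\ge4\,\reff^{1/4}\sqrt{L\Delta}
\]
there are $\gamma$, $\tau$ and $T=\mathcal O[d^6(1+L\delta_0/\eps^2)(1+\sigma^2/\eps^2)]$ such that a uniformly chosen iterate of ZO-SGD,
\[
x^{t+1}=x^t-\gamma D(x^t,e^t,\xi^t)e^t,\qquad e^t\sim\mathcal N(0,I),
\]
satisfies $\E\norm{\nabla f}_*\le\eps$. For every norm on $\R^d$, there are linear coordinates in which the norm comparison holds and every $L$-smooth $f$ satisfies the trace condition with $\reff=d$.
\end{theorem}

\begin{theorem}\label{thm:flat}
Let an algorithm have a finite probe set $Q$ with $|Q|\ge2$ and $(\E\norm v_Q)^2\le b$, where $b\ge1$ and $b\log|Q|\le cd$. For every
\[
0<\eps\le c\,\kappa\sqrt{\frac{dL\Delta}{b\log|Q|}}
\]
there is an instance without sampling noise, with $\norm{\nabla^2f}_{\mathcal S_1}\le L$ everywhere, $|\hat f-f|\le\Delta$ and $L\delta_0\le C\eps^2/\kappa^2$, on which $\norm{\nabla f(\hat x)}_*>\eps$ almost surely.
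\end{theorem}

\textbf{Discussion.} Suppose that $\norm{\nabla^2f}_{\mathcal S_1}\le L$. In the Euclidean norm, ZO-SGD then reaches $4\sqrt{L\Delta}$ in every dimension, without a momentum buffer. On the same class, the floor of JAGUAR is at least of order $\sqrt{dL\Delta/\log d}$. For $\log N\le c\sqrt d$, the floor of any deterministic method is at least of order $\sqrt{dL\Delta}/\log N$.

The floor in Theorem \ref{thm:trace} is tight up to $(\log N)^{1/4}$. For $\ell_2$ and $\reff\le d$, apply Theorem \ref{thm:lower} to functions of $\lfloor\reff\rfloor$ coordinates. For $\ell_\infty$ and the spectral norm with $\reff=d$, note that its instances are $\kappa^2L$-smooth in these norms. We have not optimized the power of $d$ in $T$.

\appendix

\section{Proofs for the Lower Bound}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:random}
Let $v$ have independent symmetric entries with $|v_i|\le1$ and $\Prob(|v_i|\le t)\le t$ for all $t>0$. In each of the three geometries,
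\[
\E\norm v\le3\sqrt d/\kappa,\qquad\Prob\big(\norm v_*\ge c_0\kappa\sqrt d\big)\ge0.9,\qquad c_0:=1/192000 .
\]
Moreover, $(\E\norm v_Q)^2$ is at most $d$ for every $Q$, at most $2s$ for the $s$-sparse probe set, at most $18rm$ for the rank-$r$ probe set, and at most $4\ln|Q|$ for finite $Q$. An algorithm with $N$ calls and $R$ random bits has a probe set with $|Q|\le2^R(N+1)$.
\end{lemma}

\begin{proof}
The bound on $\E\norm v$ is immediate for $\ell_2$ and $\ell_\infty$. For the spectral norm, let $Z$ be a standard Gaussian matrix. Comparing $v$ with random signs, and random signs with $Z$, gives
\[
\E\norm v\le\sqrt{\pi/2}\,\E\norm Z\le\sqrt{\pi/2}\,(\sqrt m+\sqrt n)\le3\sqrt m
\]
(see \citealp{vershynin}). By Markov's inequality, each of the following events has probability at least $0.95$: $\norm v\le60\sqrt d/\kappa$; and at least $d/2$ entries exceed $1/40$ in absolute value. On their intersection, $\norm v_*\ge\norm v_2^2/\norm v\ge c_0\kappa\sqrt d$.

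We always have $\norm v_Q\le\norm v_2\le\sqrt d$. If differences of points of $Q$ are $2s$-sparse, then $\norm v_Q\le\sqrt{2s}$. If they have rank at most $2r$, then $\norm v_Q$ is at most $\sqrt{2r}$ times the spectral norm of $v$. For finite $Q$, $\norm v_Q$ is a maximum of at most $|Q|^2$ centered $1$-subgaussian variables, so its mean is at most $2\sqrt{\ln|Q|}$. Finally, each value of the internal randomness determines at most $N+1$ points of the blind run.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ext}}

\begin{proof}
For $v\in G$, define a McShane extension and its Lasry--Lions regularization:
\begin{align*}
p_v(y)&:=\inf_{q\in Q}\big\{\ip vq+2\eta\norm{y-q}_2\big\},\\
u_v(z)&:=\inf_y\big\{p_v(y)+\tfrac14\norm{y-z}_2^2\big\},\qquad
h_v(x):=\sup_z\big\{u_v(z)-\tfrac12\norm{z-x}_2^2\big\}.
\end{align*}

\emph{Values.} For $x,q\in Q$ and any $y$, the bound $\norm v_Q\le\eta$ gives
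\begin{equation}\label{eq:local}
\ip v{q-x}+2\eta\norm{y-q}_2\ge\eta\norm{q-x}_2-2\eta\norm{y-x}_2 .
\end{equation}
Hence $p_v$ is finite and equals $\ip v\cdot$ on $Q$. It is $2\eta$-Lipschitz. Maximizing $2\eta t-t^2/4$ and $2\eta t-t^2/2$ over $t$ shows that
\[
p_v-4\eta^2\le u_v\le p_v,\qquad u_v\le h_v\le u_v+2\eta^2 .
\]
Here $u_v$, and then $h_v$, is $2\eta$-Lipschitz, being an infimum or supremum of shifted translates of a $2\eta$-Lipschitz function. In particular, $|h_v(x)-\ip vx|\le4\eta^2$ on $Q$.

\emph{Smoothness.} The function $h_v+\frac12\norm\cdot_2^2$ is a supremum of affine functions, so it is convex. Similarly, $u_v-\frac14\norm\cdot_2^2$ is concave. In the identity
\[
h_v(x)-\tfrac12\norm x_2^2=\sup_z\big\{u_v(z)-\tfrac14\norm z_2^2-\norm{x-z/2}_2^2\big\},
\]
the expression in braces is jointly concave in $(x,z)$. Thus $h_v-\frac12\norm\cdot_2^2$ is concave. A function with these two properties is differentiable and has a $1$-Lipschitz gradient \citep{lasry}.

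\emph{Dependence on $v$.} Fix $x\in Q$. The left side of \eqref{eq:local} equals $2\eta\norm{y-x}_2$ at $q=x$. So the infimum defining $p_v(y)$ may be restricted to $\norm{q-x}_2\le4\norm{y-x}_2$. By the Lipschitz property, the other two extrema may be restricted to $\norm{y-z}_2\le8\eta$ and $\norm{z-x}_2\le4\eta$. Therefore
\[
h_v(x)-\ip vx=\sup_z\inf_y\inf_q\big\{\ip v{q-x}+2\eta\norm{y-q}_2+\tfrac14\norm{y-z}_2^2-\tfrac12\norm{z-x}_2^2\big\},
\]
where the ranges do not depend on $v\in G$ and force $\norm{q-x}_2\le48\eta$. The right side is thus $48\eta$-Lipschitz in $v$.

The function $F_v(x):=\ip vx-\frac12\big(h_v(x)-h_{-v}(x)\big)$ has all the stated properties. The same restriction of the ranges shows that $F_v(x)$ is jointly continuous on $G\times\R^d$, so the events used below are measurable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $k:=\min\{b,\log N\}$. We first show that for any $Q$ with $(\E\norm v_Q)^2\le b$ there is a random $5$-smooth function $\phi$ with $|\phi|\le d$, such that for each $x\in Q$,
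\begin{equation}\label{eq:family}
\Prob\Big(\norm{\nabla\phi(x)}_*\ge\frac{c_0}4\kappa\sqrt d\Big)\ge0.85,\qquad
\Prob\big(|\phi(x)|>C_1\sqrt{bk}\big)\le\frac1{10N}.
\end{equation}
Put $\eta:=20\sqrt b$ and $t:=\sqrt{2\ln(20N)}\le\sqrt{8\log N}$.

\emph{Case 1: $\eta\le c_0\sqrt d/4$.} Let $v$ be uniform on $[-1,1]^d$. By Markov's inequality, $\Prob(v\notin G)\le0.05$. Set $\phi:=d\sin(F_v/d)$ if $v\in G$, and $\phi:=0$ otherwise. For $v\in G$ we have $\nabla\phi=\cos(F_v/d)\nabla F_v$ and $\norm{\nabla F_v}_2\le\sqrt d+2\eta\le2\sqrt d$. So $\nabla\phi$ is Lipschitz with constant $1+(2\sqrt d)^2/d=5$.

On $Q$ we have $|F_v|/d\le4\eta^2/d\le1/4$, so the cosine is at least $1/2$. Also $\norm{\nabla F_v}_*\ge\norm v_*-2\kappa\eta$. Lemma \ref{lem:random} now gives the first part of \eqref{eq:family}.

For the second part, fix $x\in Q$. Extend $v\mapsto F_v(x)$ from the symmetric set $G$ to a $48\eta$-Lipschitz function on $\R^d$, and take its odd part $\psi$. Then $\psi$ is still such an extension, and $\E\psi(v)=0$. Write $v_i=2\Phi(Z_i)-1$, where $Z$ is standard Gaussian and $\Phi$ is the normal distribution function. This map is $1$-Lipschitz, so Gaussian concentration gives
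\[
\Prob(|\psi(v)|>48\eta t)\le2e^{-t^2/2}=1/(10N).
\]
Outside this event, $|\phi(x)|\le\min\{4\eta^2,48\eta t\}\le C_1\sqrt{bk}$.

\emph{Case 2: $\eta>c_0\sqrt d/4$.} Now $d\le Cb$. Let $\phi(x):=\sum_i\sin(x_i+\vartheta_i)$, with independent uniform phases $\vartheta_i$. This function is $1$-smooth. The entries of $\nabla\phi(x)$ satisfy the hypotheses of Lemma \ref{lem:random}, since $\frac2\pi\arcsin s\le s$ on $[0,1]$. By Hoeffding's inequality, $|\phi(x)|\le\min\{d,t\sqrt d\}\le C_1\sqrt{bk}$ except with probability $1/(10N)$. This proves \eqref{eq:family}.

\emph{The instance.} Let $Q$ be the probe set of the algorithm, and put $\lambda:=40\eps/(c_0\kappa L\sqrt d)$. Construct $\phi$ for the set $Q/\lambda$, which defines the same seminorm as $Q$. Set
\[
f(x):=\frac{L\lambda^2}5\phi(x/\lambda),\qquad
\hat f(x):=\begin{cases}0,&|f(x)|\le\Delta,\\ f(x),&\text{otherwise.}\end{cases}
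\]
Then $f$ is $L$-smooth, $|\hat f-f|\le\Delta$, and $L\delta_0\le2dL^2\lambda^2/5\le C\eps^2/\kappa^2$. The two thresholds in \eqref{eq:family} become $2\eps$ and $C\eps^2\sqrt{bk}/(\kappa^2Ld)$. The latter is at most $\Delta$ when $\eps\le c\,\eps_\star(b,N)$.

Condition on the internal randomness of the algorithm. The queries and the output of the blind run are then fixed points of $Q$, independent of $\phi$. With probability at least $0.85-0.1=3/4$, we have $|f|\le\Delta$ at all these queries and $\norm{\nabla f}_*\ge2\eps$ at this output. On that event the real run equals the blind run, by induction on the calls. By Fubini's theorem, some realization of $\phi$ has failure probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:convex}]
Construct $f$ and $\hat f$ with $L/4$ in place of $L$, and add $\frac L4\norm{x-x^0}_2^2$ to both. The new objective is $L/4$-strongly convex and $3L/4$-smooth, and its initial gap is at most $2\sup|f|$. In both cases above, $\phi$ and $-\phi$ have the same law. For fixed $w$ we have $\max\{\norm{w+g}_*,\norm{w-g}_*\}\ge\norm g_*$. So the gradient at the output of the new blind run has norm at least $2\eps$ with probability at least $0.85/2$. Subtracting $0.1$ as before leaves more than $0.3$.
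\end{proof}

\section{Proofs for the Matching Upper Bound (Algorithm \ref{alg:cheb})}

\subsection{Technical Lemma}

We use two classical results.
\begin{itemize}
\item \citet{kashin}: for every $b$ there is an orthogonal matrix $O$ such that $\norm h_1+\norm{Oh}_1\ge c\sqrt b\norm h_2$ for all $h\in\R^b$. See \citet[Lecture 4]{ball} for this form.
\item \citet{talagrand}: if $\Psi$ is convex and $\Lambda$-Lipschitz on $[-1,1]^b$, and $z$ is uniform on $\{\pm1\}^b$, then $\Psi(z)$ deviates from its median by more than $\Lambda t$ with probability at most $4e^{-t^2/16}$.
\end{itemize}
The symbol $\odot$ denotes the entrywise product.

\begin{lemma}\label{lem:dirs}
For $1\le k\le b$ there is $\mathcal Z\subset\{\pm1\}^b$ with $|\mathcal Z|\le2^k(b+1)^4$ such that, for every $\zeta\in\{\pm1\}^b$, the family
\[
U(\zeta):=\big((\zeta\odot z)/\sqrt b,\ \ O^\top(\zeta\odot z)/\sqrt b\big)_{z\in\mathcal Z}
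\]
satisfies \eqref{eq:norming}.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, some distribution $\mu$ on at most $1+\sum_{j=1}^4\binom bj\le(b+1)^4$ sign vectors has the same moments up to order four as the uniform distribution. For a linear form $X=\ip hz$ under $\mu$, H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\norm h_2/\sqrt3$.

Split the coordinates into groups $I_1,\dots,I_k$ of size at most $2b/k$. Let $\mathcal Z$ consist of all vectors obtained from the support of $\mu$ by flipping the signs of whole groups. Then
\[
\max_{z\in\mathcal Z}\ip hz\ge\E_\mu\sum_{l=1}^k|\ip{h_{I_l}}{z_{I_l}}|\ge\frac1{\sqrt3}\sum_{l=1}^k\norm{h_{I_l}}_2\ge\sqrt{\frac k{6b}}\,\norm h_1 .
\]
Apply this to $\zeta\odot h$ and to $\zeta\odot Oh$, divide by $\sqrt b$, and use Kashin's theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cheb}}

\begin{proof}
Put $\theta:=\Delta/\tau=L\tau\sqrt{k/b}$, so that $\theta^2=L\Delta\sqrt{k/b}$. Fix a block $B$, let $g$ be the restriction of $\nabla f(x)$ to it, and write $U=U(\zeta)$. By \eqref{eq:norming} and the choice of $\hat g_B$,
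\begin{equation}\label{eq:fit}
c\sqrt{k/b}\,\norm{\hat g_B-g}_2\le\max_{u\in U}|\ip{\hat g_B-g}u|\le2\max_{u\in U}|\bar D(u)-\ip gu| .
\end{equation}
We split $\bar D(u)-\ip gu$ into three parts.

\emph{Oracle bias.} By Assumption \ref{as:delta}, $\E_\xi D(x,u,\xi)$ is within $\theta$ of the exact central difference of $f$.

\emph{Sampling error.} The exact central difference of $f(\cdot,\xi)$ is an average of $\ip{\nabla f(\cdot,\xi)}u$ over a segment. Hence $D(x,u,\xi)$ has standard deviation at most $\sigma+\theta$. The largest sampling error over $U$ has second moment at most $|U|(\sigma+\theta)^2/J\le\theta^2$.

\emph{Curvature.} The remaining part is
\[
\rho(u):=\frac{\Psi(u)-\Psi(-u)}2,\qquad\Psi(u):=\frac{f(x+\tau u)}\tau-\ip gu+\frac{L\tau}2\norm u_2^2 .
\]
Smoothness gives $|\rho(u)|\le L\tau/2$. If $k=b$, this is at most $\theta$ for every $\zeta$.

If $k<b$, then $k\ge\log(2b)$ and so $\log|U|\le6k$. The function $\Psi$ is convex and $2L\tau$-Lipschitz on the unit ball. Each member $u$ of $U$, and also $-u$, is distributed as $z/\sqrt b$ or $O^\top z/\sqrt b$ for a uniform sign vector $z$. Talagrand's inequality yields
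\[
\Prob\big(|\rho(u)|>2L\tau t/\sqrt b\big)\le8e^{-t^2/16}.
\]
A union bound and integration in $t$ give $\E\max_{u\in U}\rho(u)^2\le CL^2\tau^2k/b=C\theta^2$.

By \eqref{eq:fit}, $\E\norm{\hat g_B-g}_2^2\le Cb\theta^2/k$. Summing over at most $2d/b$ blocks gives the bound $C_2^2d\theta^2/k=C_2^2dL\Delta/\sqrt{bk}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Changing $b$ or $\log N$ by a constant factor changes $\eps_\star$ by at most a constant factor. So part (ii) follows from Theorem \ref{thm:lower} and Lemma \ref{lem:random}.

For part (i), fix an integer block size $b$ and put $k:=\min\{b,\lfloor\frac14\log N\rfloor\}$. Lemma \ref{lem:cheb} applies because $N\ge(2d)^8$. Let $\eps_0:=\eps/(6\kappa)$. Since $\eps\ge C\eps_\star(b,N)$, we may increase $\Delta$ until the bound of Lemma \ref{lem:cheb} equals $\eps_0^2$. We may also take $\sigma=6\sqrt K\eps_0$. Then $\sigma\tau/\Delta=6C_2\sqrt{Kd/k}$. By Jensen's inequality, the deterministic vector $\bar g(x):=\E\hat g(x;\zeta)$ is within $\eps_0$ of $\nabla f(x)$.

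\emph{Step 1: descent.} Suppose that we are given vectors $g^t$ with $\norm{g^t-\nabla f(x^t)}_2\le2\eps_0$. If $\norm{g^t}_2\le4\eps_0$, we return $x^t$, and then $\norm{\nabla f(x^t)}_*\le6\kappa\eps_0=\eps$. Otherwise we set
\[
x^{t+1}=x^t-\frac{2\eps_0}L\,\frac{g^t}{\norm{g^t}_2}.
\]
In this case $\ip{\nabla f(x^t)}{g^t}\ge2\eps_0\norm{g^t}_2$, so $f$ decreases by at least $2\eps_0^2/L$. Since $\delta_0\le36K\eps_0^2/L$, at most $T:=\lfloor18K\rfloor+1$ vectors are needed. We stop after $T$ iterations in any case.

\emph{Step 2: one seed for all iterations.} Let $H$ be a power of two in $[16dT,32dT)$, let $M:=8dTH^2$, and let $a:=\eps_0/\sqrt d$. At the start, draw pairwise independent uniform $\zeta_1,\dots,\zeta_M\in\{\pm1\}^b$. A random affine map over a binary field provides them from $2\max\{b,\lceil\log M\rceil\}$ bits. At iteration $t$, draw a fresh shift $s_t$ uniformly from $\{0,a/H,\dots,(H-1)a/H\}$. With fresh samples, compute
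\[
\tilde g^t(x^t):=\frac1M\sum_{j=1}^M\hat g(x^t;\zeta_j),\qquad g_i^t:=a\Big\lfloor\frac{\tilde g_i^t(x^t)+s_t}a\Big\rfloor .
\]

The iterates may depend on the seed, so we compare them with an ideal run $y^0=x^0,y^1,\dots$ that uses the same shifts but rounds $\bar g(y^t)$. Rounding moves a vector by at most $a\sqrt d=\eps_0$, so the ideal run succeeds by Step 1. The point $y^t$ depends only on $s_0,\dots,s_{t-1}$. It is therefore independent of the seed, of $s_t$, and of the samples reserved for iteration $t$. By pairwise independence and Chebyshev's inequality,
\[
\Prob\big(\norm{\tilde g^t(y^t)-\bar g(y^t)}_2\ge a/H\big)\le\frac{\eps_0^2H^2}{Ma^2}=\frac1{8T}.
\]
For each $i$, at most two shifts put $\bar g_i(y^t)+s_t$ at distance less than $a/H$ from $a\mathbb Z$. This happens for some $i$ with probability at most $2d/H\le1/(8T)$. If neither event occurs, the two rounded vectors at $y^t$ are equal. By induction, the real run equals the ideal run with probability at least $3/4$.

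\emph{Step 3: resources.} The number of calls is at most
\[
2TM\lceil d/b\rceil|U|J\le(2dK)^{C_3}4^k\le(2dK)^{C_3}\sqrt N\le N .
\]
The number of random bits is at most $2b+C_4K\log(2dK)$. In the blind run $g^0=0$, so the algorithm returns $x^0$, and every query differs from $x^0$ on one block only.

\emph{Step 4: the classes.} For unrestricted algorithms take $b=d$, and for sparse perturbations take $b=s$. For rank-$r$ perturbations, take blocks of $r$ columns, so that $b=rm$.

For deterministic algorithms, take $b=k=\min\{d,\lfloor\frac14\log N\rfloor\}$, use one fixed $\zeta$, and set $g^t=\tilde g^t(x^t)$ without rounding. Given $x^t$, this is an average of $M$ independent estimates. It is within $2\eps_0$ of $\nabla f(x^t)$ except with probability $1/M$, and Step 1 applies.

Finally, consider $R$ random bits. If $R\ge\max\{\log N,2C_4K\log(2dK)\}$, take $b=\min\{d,\lfloor R/4\rfloor\}$, which needs at most $R$ bits. Otherwise the extra condition in (i), with $C\ge4C_4$, implies $R\le\log N$, and the deterministic algorithm has the required floor.
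\end{proof}

\section{Proofs for Block JAGUAR (Algorithm \ref{alg:jaguar})}

\subsection{Proof of Lemma \ref{lem:track}}

\begin{proof}
Condition on the past, and drop the index $t$ from $x,z,\xi$. Write
\[
D(x,z,\xi)=\ip{\nabla f(x)}z+\nu+\omega,\qquad\nu:=\ip{\nabla f(x,\xi)-\nabla f(x)}z .
\]
Since $\E zz^\top=(b/d)I$, we have $\E_\xi\nu=0$ and $\E\nu^2\le b\sigma^2/d$.

We claim that $\E\omega^2\le w^2$, where $w:=2L\tau\sqrt b+\Delta/\tau$. Fix the block and $\xi$, and let $\Psi(z):=f(x+\tau z,\xi)-\tau\ip{\nabla f(x,\xi)}z$ on the block. Its gradient is $L(\xi)\tau^2$-Lipschitz and vanishes at $0$. Let $\Psi_i(z)$ be half the increment of $\Psi$ along the edge of the cube through $z$ in direction $i$. This is the average of $\partial_i\Psi$ over the edge, so $|\Psi_i(z)-\partial_i\Psi(z)|\le L(\xi)\tau^2$. The Poincar\'e (Efron--Stein) inequality on the cube gives
\[
\E_z\Big(\frac{\Psi(z)-\Psi(-z)}2\Big)^2\le\Var_z\Psi\le\E_z\sum_i\Psi_i(z)^2\le\big(2L(\xi)\tau^2\sqrt b\big)^2 .
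\]
Now $\omega$ equals $(\Psi(z)-\Psi(-z))/(2\tau)$ plus an oracle term of root mean square at most $\Delta/\tau$. The claim follows.

Let $h:=m^{t-1}-\nabla f(x)$ and $y:=\ip hz$. The update changes only the component of $h$ along $z$, and $\norm z_2^2=b$. Hence
\[
\norm{m^t-\nabla f(x)}_2^2=\norm h_2^2+\frac{\big((1-\alpha)y+\alpha(\nu+\omega)\big)^2-y^2}b .
\]
Separating the mean and the variance in $\xi$, and using convexity of the square, we get
\begin{align*}
\E_\xi\big((1-\alpha)y+\alpha(\nu+\omega)\big)^2
&\le(1-\alpha)y^2+\alpha(\E_\xi\omega)^2+2\alpha^2\Var_\xi\omega+2\alpha^2\E_\xi\nu^2\\
&\le(1-\alpha)y^2+2\alpha\E_\xi\omega^2+2\alpha^2\E_\xi\nu^2 .
\end{align*}
Put $q:=\alpha/(2d)$ and $S:=2\alpha w^2/b+2\alpha^2\sigma^2/d$. Since $\E y^2=(b/d)\norm h_2^2$,
\[
\E_{z,\xi}\norm{m^t-\nabla f(x^t)}_2^2\le(1-2q)\norm h_2^2+S .
\]
Let $A_t:=\E\norm{m^t-\nabla f(x^t)}_2^2$. Consecutive gradients differ by at most $\kappa L\gamma$, so for $t\ge1$ we have $\E\norm h_2^2\le(1+q)A_{t-1}+(1+1/q)(\kappa L\gamma)^2$. Therefore
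\[
A_t\le(1-q)A_{t-1}+(\kappa L\gamma)^2/q+S,\qquad A_0\le\norm{\nabla f(x^0)}_2^2+S .
\]
It follows that $A_t\le(1-q)^t\norm{\nabla f(x^0)}_2^2+(\kappa L\gamma/q)^2+S/q$, which is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jaguar} and Corollary \ref{cor:jaguar}}

\begin{proof}
We have $\ip{\nabla f(x^t)}{\dir(m^t)}\ge\norm{\nabla f(x^t)}_*-2\norm{m^t-\nabla f(x^t)}_*$. By smoothness,
\[
f(x^{t+1})\le f(x^t)-\gamma\norm{\nabla f(x^t)}_*+2\gamma\kappa\norm{m^t-\nabla f(x^t)}_2+\tfrac12L\kappa^2\gamma^2 .
\]
For the chosen $\tau$, $w=3\sqrt{L\Delta}\,b^{1/4}$. Lemma \ref{lem:track} and $\sum_t(1-q)^{t/2}\le2/q$ give
\[
\frac1T\sum_{t<T}\sqrt{A_t}\le\frac{4d\norm{\nabla f(x^0)}_2}{\alpha T}+\frac{2d\kappa L\gamma}\alpha+2\sqrt\alpha\,\sigma+\frac{6\sqrt{dL\Delta}}{b^{1/4}} .
\]
Summing the descent inequality in expectation and dividing by $\gamma T$ proves the theorem. With the parameters of the corollary, the last three terms of the theorem add up to at most $3\eps/4$. Since $\norm{\nabla f(x^0)}_2^2\le2L\delta_0$, the first two add up to at most $\eps/4$ once $T\ge C(d/\alpha)(1+\kappa^2L\delta_0/\eps^2)$.
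\end{proof}

\section{Proofs for Low Curvature and Arbitrary Norms}

\subsection{Proof of Theorem \ref{thm:trace}}

\begin{proof}
Increase $\Delta$ until $\theta:=\reff^{1/4}\sqrt{L\Delta}$ equals $\eps/4$. Take $\tau=\sqrt{\Delta/L}\,\reff^{-1/4}$, so that $\theta=\Delta/\tau=\sqrt{\reff}\,L\tau$. The function $f_\tau(x):=\E f(x+\tau e)$ is $L$-smooth in $\norm\cdot$. From $\frac{d}{ds}f_s(x)=s\,\E\tr\nabla^2f(x+se)$ we obtain $|f_\tau-f|\le\theta^2/(2L)$.

The difference $\psi:=f_\tau-f$ is $2L$-smooth. For $\norm u=1$, a central difference with step $t$ gives $|\ip{\nabla\psi}u|\le\theta^2/(2Lt)+Lt$. Minimizing over $t$ and using $\norm\cdot_*\le\norm\cdot_2$, we find
\begin{equation}\label{eq:bias}
\norm{\nabla f(x)}_*\le\norm{\nabla f_\tau(x)}_2+\sqrt2\,\theta .
\end{equation}

Gaussian integration by parts gives $\E[D(x,e,\xi)e]=\nabla f_\tau(x)+\E[\chi e]$, where the oracle term $\chi$ satisfies $\E\chi^2\le\theta^2$. By Cauchy--Schwarz, $\E[\chi\ip eh]\le\theta\norm h_2$ for every $h$, so $\norm{\E[\chi e]}_2\le\theta$. Also,
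\[
(\E_\xi D^2)^{1/2}\le\norm{\nabla f(x)}_*\norm e+\tfrac12L\tau\norm e^2+\sigma\norm e_2+\theta .
\]
Using $\norm e\le\sqrt d\norm e_2$, $L\tau\le\theta$ and \eqref{eq:bias}, we get $\E[D^2\norm e^2]\le Cd^6(\norm{\nabla f_\tau(x)}_2^2+\theta^2+\sigma^2)$. For $\gamma=c\theta^2/(Ld^6(\theta^2+\sigma^2))$, smoothness of $f_\tau$ then yields
\[
\E f_\tau(x^{t+1})\le\E f_\tau(x^t)-\tfrac\gamma4\E\norm{\nabla f_\tau(x^t)}_2^2+\gamma\theta^2 .
\]
We have $f_\tau(x^0)-\inf f_\tau\le\delta_0+\theta^2/(2L)$. So for the stated $T$, the average of $\E\norm{\nabla f_\tau(x^t)}_2^2$ is at most $5\theta^2$. By \eqref{eq:bias}, $\E\norm{\nabla f}_*\le(\sqrt5+\sqrt2)\theta\le\eps$.

For the last claim, choose coordinates in which the Euclidean ball is the ellipsoid of least volume containing the unit ball of $\norm\cdot$. John's theorem (see \citealp[Lecture 3]{ball}, applied to the dual ball) gives the norm comparison. It also gives $I=\sum_j\lambda_ju_ju_j^\top$ with $\norm{u_j}=1$, $\lambda_j\ge0$ and $\sum_j\lambda_j=d$. Hence $|\tr\nabla^2f|\le\sum_j\lambda_j|u_j^\top\nabla^2f\,u_j|\le dL$.
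\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}

\begin{proof}
Put $\eta:=20\sqrt b$. If $c$ is small, then $\eta\le c_0\sqrt d/2$ and $\eta^2\ln|Q|\le d$. By Lemma \ref{lem:random} and Markov's inequality, there is $v\in[-1,1]^d$ with $\norm v_Q\le\eta$ and $\norm v_*\ge c_0\kappa\sqrt d$. For $p,q\in Q$ let $u_{pq}:=(q-p)/\norm{q-p}_2$, with $u_{pp}:=0$. Define
\[
S_p(x):=\ip vp+\eta^2\ln\sum_{q\in Q}e^{\ip{u_{pq}}{x-p}/\eta},\qquad
h(x):=-\eta^2\ln\sum_{p\in Q}e^{-S_p(x)/\eta^2}.
\]
For $x\in Q$ we have $\max_q\ip{u_{pq}}{x-p}=\norm{x-p}_2$ and $\min_p\{\ip vp+\eta\norm{x-p}_2\}=\ip vx$. The soft maximum errs upward and the soft minimum downward, each by at most $\eta^2\ln|Q|$. So $F:=\ip v\cdot-h$ satisfies $|F|\le\eta^2\ln|Q|$ on $Q$.

At every point, $\nabla S_p/\eta$ and $\nabla^2S_p$ are the mean and the covariance of a distribution on the vectors $u_{pq}$. Thus $\norm{\nabla S_p}_2\le\eta$ and $\norm{\nabla^2S_p}_{\mathcal S_1}\le1$. With weights $\pi_p\propto e^{-S_p/\eta^2}$,
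\[
\nabla h=\E_\pi\nabla S_p,\qquad\nabla^2h=\E_\pi\nabla^2S_p-\eta^{-2}\operatorname{Cov}_\pi(\nabla S_p).
\]
Hence $\norm{\nabla h}_2\le\eta$ and $\norm{\nabla^2h}_{\mathcal S_1}\le2$.

The function $\phi:=d\sin(F/d)$ satisfies $|\phi|\le d$ and $\norm{\nabla^2\phi}_{\mathcal S_1}\le2+(\sqrt d+\eta)^2/d\le6$. On all of $Q$ it satisfies $|\phi|\le\eta^2\ln|Q|$ and $\norm{\nabla\phi}_*\ge c_0\kappa\sqrt d/4$.

As in the proof of Theorem \ref{thm:lower}, apply this construction to $Q/\lambda$, now with $\lambda:=48\eps/(c_0\kappa L\sqrt d)$. Set $f:=\frac{L\lambda^2}6\phi(\cdot/\lambda)$ and use the same oracle $\hat f$. On $Q$ we then have $\norm{\nabla f}_*\ge2\eps$ and $|f|\le C\eps^2b\log|Q|/(\kappa^2Ld)\le\Delta$. The real run almost surely equals the blind run, and its output lies in $Q$.
\end{proof}

\end{document}
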